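# Short Proofs of the Withholding Bounds for Competitive Energy Storage, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

*Problem definition:* Qin, Lestas and Xu gave two theorems on the bids of a price-taking battery whose price forecasts have fixed means. The bids can be arbitrarily high under Gaussian forecasts, and they obey an explicit bound under a price floor and cap. Both proofs rest on a piecewise formula for the marginal value of stored energy.

*Methodology/results:* In the same model, with independent prices and a concave end value, we derive each theorem from one comparison between an empty battery and a slightly fuller one. The first theorem holds exactly when one period of charging cannot fill an empty battery. The second holds, with a positive part and a period-length factor inserted, when the terminal bid lies between the floor and the cap. Counterexamples show that these qualifications cannot be dropped. The same argument gives a bound for every concave end value with finite slope at zero.

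*Managerial implications:* Within this model, a market monitor can justify a bid ceiling without determining the battery's optimal policy. The ceiling must take account of the value assigned to leftover energy.

## 1 Introduction

A battery that sells energy now gives up the chance to sell it later. Its discharge bid can therefore lie far above its physical cost even when it has no market power. This economic withholding raises a question for regulators: how high a bid can price uncertainty alone justify?

Qin, Lestas and Xu [1] answer with two main theorems. Their Theorem 1 says that the marginal value of an empty battery can be made arbitrarily large by widening a Gaussian forecast of fixed mean. Their Theorem 2 bounds all discharge bids when prices have a floor and a cap.

This paper proves both results without computing a marginal value or an optimal action. Throughout, prices are independent across periods and the end value is concave. The contributions are as follows.

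1. We prove unbounded withholding, with an explicit threshold for the deviation, whenever the capacity $E$ exceeds the energy $E_c$ gained in one period of full charging. The proof in [1] uses $E\ge 2E_c$ and a nondecreasing end value. For $E\le E_c$ we show that the statement is false, so our proof covers every case in which it is true.
2. We prove bounded withholding for every concave end value with finite slope at zero. Our bound is the formula of [1], up to a positive part and a period-length factor, when the terminal bid lies between the floor and the cap. The proof in [1] also uses this condition.
3. We give exact examples in which the printed bound fails without these qualifications and ours is attained.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results and explains the two comparisons. Section 5 contains the examples, and Section 6 concludes. The Appendix gives complete proofs, which rely on no result from the references.

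## 2 Backgrounds

### 2.1 The Marginal Value of Stored Energy

Storage arbitrage is a form of the warehouse problem, for which concave value functions and threshold policies are well known; see Secomandi [2]. Faghih, Roozbehani and Dahleh [3] computed the thresholds recursively for a lossless battery. Xu, Korpås and Botterud [4] used dual decomposition to obtain a piecewise formula for the marginal value with losses and discharge costs. Zheng, Jaworski and Xu [5] gave the form of it that is used in [1].

Our Lemma 2 can also be read off these formulas, so what we add there is a direct proof. The device of letting one system imitate another's action is standard in dynamic programming. The recursion $z\mapsto\mathbb E\max\{\hat\lambda,z\}$ is that of the Cayley–Moser stopping problem [6]. Bounding the expectation of a convex function by its chord is the Edmundson–Madansky inequality [7].

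### 2.2 Bounds on Economic Withholding

The two theorems, and the insight that the extreme forecast puts all its mass on the floor and the cap, are due to [1]. Later papers derive bid bounds from the system operator's dispatch problem [8, 9] or study withholding through a scenario-based linear program [10]. They treat different models, and we know of no other proof of the two theorems. The table shows what the present argument removes.

| Step in [1] | Replacement here |
|---|---|
| Concavity from optimality conditions in five cases | The standard argument of mixing two feasible actions |
| Four-branch marginal value formula from [5] | One comparison of feasible actions per theorem |
| Inductive lemma on the sign of marginal values | Not needed |
| Differentiation of Gaussian integrals in the deviation | $\mathbb E Z^+=1/\sqrt{2\pi}$ for standard normal $Z$ |
| Reduction to two-point laws, then optimization over both points | One chord |

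## 3 Formulation and Preliminaries

### 3.1 Assumptions

The battery has capacity $E>0$, power limit $P>0$, efficiency $\eta\in(0,1]$ and discharge cost $c\ge0$. Each period has length $\tau>0$. We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and

$$k=\tau/\eta,\qquad E_c=\tau\eta P .$$

Two assumptions from [1] are in force throughout.

1. The battery is a price taker. Its forecasts $\hat\lambda_1,\dots,\hat\lambda_T$ are independent, with finite means $\mu_1,\dots,\mu_T$.
2. The end value $V_T:[0,E]\to\mathbb R$ is concave.

### 3.2 Storage Bidding Model

At state of charge (SoC) $e$ and price $\lambda$, an action consists of a discharge power $p$ and a charge power $b$. It is *feasible* if

$$0\le p\le P\,\mathbf 1_{[\lambda\ge0]},\qquad 0\le b\le P,\qquad e':=e-kp+\tau\eta b\in[0,E]. \tag{1}$$

The indicator forbids discharge at negative prices, as the text of [1] specifies; its displayed constraint has the inequality reversed. For $t<T$, the value functions are

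$$Q_t(e\mid\lambda)=\sup_{(p,b)\text{ feasible}}\big\{\lambda(p-b)-cp+V_{t+1}(e')\big\},\qquad V_t(e)=\mathbb E\,Q_t(e\mid\hat\lambda_{t+1}). \tag{2}$$

**Definition 1. Discharge bid.** Let $v_t(e)$ be the left derivative of $V_t$ at $e>0$, and let $v_t(0)$ be the right derivative at $0$, possibly $+\infty$. The bid for discharging at power $p$ from SoC $e_{t-1}$ is

$$o_t(p)=\big[c+k\,v_t(e_{t-1}-kp)\big]^+,\qquad 0\le p\le\min\{P,e_{t-1}/k\}.$$

We put $z_t=c+k\,v_t(0)$. This is the price asked for the last unit of stored energy, before taking the positive part. We call $z_T$ the *terminal bid*.

## 4 Main Results

### 4.1 Concave Value Functions

**Proposition 1. Concavity.** Every $V_t$ is bounded and concave.

The standard proof is in Appendix A. It follows that the derivatives in Definition 1 exist and that $v_t(0)$ is the largest slope of $V_t$. Hence

$$o_t(p)\le z_t^+,\qquad V_t(y)-V_t(x)\le v_t(0)\,(y-x)\quad(0\le x<y\le E). \tag{3}$$

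### 4.2 Unbounded Economic Capacity Withholding

When $E>E_c$, define

$$\delta=\min\{P,(E-E_c)/k\}>0,\qquad \omega_{t+1}=\sup V_{t+1}-\inf V_{t+1}.$$

The number $\omega_{t+1}$ is finite and does not depend on the distribution of $\hat\lambda_{t+1}$.

**Theorem 1. Unbounded withholding under Gaussian forecasts.** Fix $t<T$, the mean $\mu_{t+1}$, and the forecasts for periods after $t+1$.

(a) Suppose that $E>E_c$ and that $\hat\lambda_{t+1}$ is Gaussian with standard deviation $\sigma_{t+1}$. For every $\theta\ge0$, we have $v_t(0)\ge\theta$ whenever

$$\sigma_{t+1}\ \ge\ \underline\sigma:=\sqrt{2\pi}\,\Big[k\theta+\frac{\omega_{t+1}}{\delta}+\frac{c-\mu_{t+1}}2\Big]^+ . \tag{4}$$

(b) If $E\le E_c$, then $v_t(0)\le\mu_{t+1}/(\tau\eta)$ for every distribution of $\hat\lambda_{t+1}$ with this mean.

Part (a) is the conclusion of Theorem 1 of [1]. Part (b) shows that the capacity condition, which that statement omits, is necessary. As in [1], the threshold depends on the later forecasts. Choosing $\sigma_T,\sigma_{T-1},\dots,\sigma_2$ in this order by (4) gives $v_t(0)\ge\theta$ in all periods $1\le t<T$ at once.

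Part (a) follows from an estimate that holds for every distribution.

**Lemma 1. Lower comparison.** If $E>E_c$ and $t<T$, then

$$k\,v_t(0)\ \ge\ \mathbb E(\hat\lambda_{t+1}-c)^+-\omega_{t+1}/\delta .$$

A battery holding $k\delta$ still has room to charge at full power, so it collects as much at negative prices as an empty one can. It can also sell at high prices. The effect of either battery's choice on later periods is confined to a range of width $\omega_{t+1}$, however volatile the next price is. Appendix B proves the lemma and the theorem.

### 4.3 Bounded Economic Capacity Withholding

**Theorem 2. Bounded withholding under a price floor and cap.** Fix $t<T$ and $\underline\lambda<\overline\lambda$. Suppose that $v_T(0)<\infty$ and that $\underline\lambda\le\hat\lambda_i\le\overline\lambda$ for $t<i\le T$. Put

$$\alpha_i=\frac{\mu_i-\underline\lambda}{\overline\lambda-\underline\lambda},\qquad \beta_i=1-\alpha_i,\qquad \Pi_t=\prod_{i=t+1}^T\beta_i,\qquad B=\max\{z_T,\underline\lambda\},$$

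where an empty product equals $1$. Then every discharge bid satisfies

$$o_t(p)\le\Big[B+(1-\Pi_t)(\overline\lambda-B)^+\Big]^+ . \tag{5}$$

In particular, if $\underline\lambda\le z_T\le\overline\lambda$, then

$$o_t(p)\le\Big[c+(\overline\lambda-c)\sum_{i=t+1}^T\alpha_i\prod_{j=t+1}^{i-1}\beta_j+\Pi_t\,\frac{\tau\,v_T(0)}{\eta}\Big]^+ . \tag{6}$$

Thus, when the terminal bid lies in the price range, each remaining period $i$ multiplies the gap between the cap and the bracket in (6) by $\beta_i$.

**Remark 1. Relation to the printed bound.** Theorem 2 of [1] states (6) without the outer positive part, the factor $\tau$, or the condition on $z_T$. Its proof, however, computes as if $\tau=1$. It also takes marginal values to be nonnegative, the low price to be at most $c$, and the high price to be high enough to trigger discharge. These conditions give $\underline\lambda\le c\le z_T\le\overline\lambda$. Under them the bracket in (6) is nonnegative, so (6) is the printed inequality for $\tau=1$ and implies it for $\tau<1$. The product convention in [1], read literally, also sets one-factor products to $1$. Under the same conditions this only weakens the bound.

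The theorem rests on a second comparison.

**Lemma 2. Upper comparison.** If $t<T$ and $z_{t+1}<\infty$, then

$$z_t\le\mathbb E\max\{\hat\lambda_{t+1},\,z_{t+1}\}.$$

An empty battery can copy any action of a fuller one, provided it cuts the discharge by up to the amount it lacks. Each missing unit then costs it either $\lambda-c$ now or at most $z_{t+1}-c$ later. Replacing the maximum by its chord over $[\underline\lambda,\overline\lambda]$ gives a linear recursion, which yields (5). The details are in Appendix C.

## 5 Numerical Examples

The following exact calculations show why the printed bound needs the qualifications in Theorem 2. Take $\eta=P=1$, $c=0$, $E=5$ and $[\underline\lambda,\overline\lambda]=[1,3]$. Let every mean be $2$, so that $\alpha_i=\beta_i=1/2$. The formulas for $V_t(e)$ below hold for $0\le e\le1$.

**A. Terminal bid below the floor.** Let $\tau=1$, $V_T=0$ and $t=T-1$, with the price always equal to $2$. The battery sells everything, so $V_t(e)=2e$.

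**B. Terminal bid above the cap.** Let $\tau=1$, $V_T(e)=8e$ and $t=T-2$, with the price always equal to $2$. The battery charges at full power twice, so $V_t(e)=8e+12$.

**C. Long periods.** Let $\tau=4$, $V_T(e)=e/2$ and $t=T-1$, with the prices $1$ and $3$ equally likely. The objective in (2) is $e/2+(\lambda-2)(p-b)$. Its maximum is $e/2+1$ at $\lambda=1$ and $3e/4$ at $\lambda=3$, so $V_t(e)=5e/8+1/2$.

| Case | $z_T$ | Bid for the last unit | Bound printed in [1] | Bound (5) |
|---|---|---|---|---|
| A | $0$ | $2$ | $3/2$ | $2$ |
| B | $8$ | $8$ | $17/4$ | $8$ |
| C | $2$ | $5/2$ | $7/4$ | $5/2$ |

In each case the printed bound fails and (5) is attained. With one-factor products set to $1$, the printed values become $3/2$, $5$ and $2$, and they still fail.

The positive part is needed as well. If $z_T=\underline\lambda<0$ and all prices equal the floor, the bracket in (6) equals $\underline\lambda$, whereas bids are nonnegative.

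## 6 Conclusion

Both withholding theorems of [1] follow from comparing an empty battery with a slightly fuller one. If one period of charging cannot fill the battery, the fuller one gains from high prices without giving up revenue at negative prices, and its advantage grows without limit as a Gaussian forecast widens. In the other direction, the empty battery can always imitate the fuller one. This bounds the bids when prices are bounded and the terminal bid is finite. Neither comparison requires knowing how the battery should be operated.

## References

[1] X. Qin, I. Lestas and B. Xu. Economic capacity withholding bounds of competitive energy storage bidders. arXiv:2403.05705. We follow the version that includes the period length $\tau$ and allows a concave end value in Theorem 2. An earlier version assumes there a linear end value with $z_T\ge\max\{\underline\lambda,c\}$.

[2] N. Secomandi. Optimal commodity trading with a capacitated storage asset. *Management Science* 56(3), 449–467, 2010.

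[3] A. Faghih, M. Roozbehani and M. A. Dahleh. On the economic value and price-responsiveness of ramp-constrained storage. arXiv:1211.1696.

[4] B. Xu, M. Korpås and A. Botterud. Operational valuation of energy storage under multi-stage price uncertainties. arXiv:1910.09149.

[5] N. Zheng, J. Jaworski and B. Xu. Arbitraging variable efficiency energy storage using analytical stochastic dynamic programming. arXiv:2108.06000.

[6] L. Moser. On a problem of Cayley. *Scripta Mathematica* 22, 289–292, 1956.

[7] A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics* 30(3), 743–746, 1959.

[8] N. Qi, N. Zheng and B. Xu. Chance-constrained energy storage pricing for social welfare maximization. arXiv:2407.07068.

[9] N. Qi and B. Xu. Locational energy storage bid bounds for facilitating social welfare convergence. arXiv:2502.18598.

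[10] V. Yinjun-Wang and M. Udell. Battery bidding under price uncertainty in wholesale electricity markets. arXiv:2606.14050.

## Appendix

### A. Proof of Proposition 1

A real concave function on $[0,E]$ is bounded, so the claim holds for $V_T$. Suppose it holds for $V_{t+1}$.

Idling is always feasible, and $|Q_t(e\mid\lambda)|\le P(|\lambda|+c)+\sup|V_{t+1}|$. As a function of $\lambda$, $Q_t$ is Lipschitz on each of $\lambda<0$ and $\lambda\ge0$, hence measurable. So $V_t$ is well defined and bounded.

For fixed $\lambda$, the constraints (1) are linear in $(e,p,b)$, and the objective in (2) is jointly concave. Mixing feasible actions at two SoC levels therefore shows that $Q_t(\cdot\mid\lambda)$ is concave. Taking expectations preserves concavity. ∎

### B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** At SoC $0$, the constraint $e'\ge0$ forces $p\le\eta^2b\le b$. Hence $0\le b-p\le P$, and

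$$Q_t(0\mid\lambda)\le P\lambda^-+\sup V_{t+1}.$$

At SoC $k\delta$, take $(p,b)=(0,P)$ if $\lambda<0$, take $(\delta,0)$ if $\lambda>c$, and idle otherwise. These actions are feasible because $k\delta+E_c\le E$ and $\delta\le P$. Hence

$$Q_t(k\delta\mid\lambda)\ge P\lambda^-+\delta(\lambda-c)^++\inf V_{t+1}.$$

Subtract, take expectations and use (3):

$$k\delta\,v_t(0)\ \ge\ V_t(k\delta)-V_t(0)\ \ge\ \delta\,\mathbb E(\hat\lambda_{t+1}-c)^+-\omega_{t+1}.\qquad∎$$

**Proof of Theorem 1(a).** Write $\hat\lambda_{t+1}=\mu_{t+1}+\sigma_{t+1}Z$ with $Z$ standard normal. Then

$$\mathbb E(\hat\lambda_{t+1}-c)^+\ \ge\ \mathbb E\big[(\hat\lambda_{t+1}-c)\mathbf 1_{[Z>0]}\big]=\frac{\mu_{t+1}-c}{2}+\frac{\sigma_{t+1}}{\sqrt{2\pi}} .$$

By (4), the right side is at least $k\theta+\omega_{t+1}/\delta$. Lemma 1 gives $v_t(0)\ge\theta$. ∎

**Proof of Theorem 1(b).** Let $(p,b)$ be feasible at SoC $e$ and lead to $e'$. Since $e'\le E\le E_c$, an empty battery can reach the same $e'$ by the action $(0,b')$, where

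$$b'=\frac{e'}{\tau\eta}=\frac{e}{\tau\eta}+b-\frac{p}{\eta^2}.$$

By (1) we have $\lambda p\ge0$, so the two objectives differ by

$$\lambda(p-b)-cp+\lambda b'=\frac{\lambda e}{\tau\eta}-cp-(\eta^{-2}-1)\lambda p\ \le\ \frac{\lambda e}{\tau\eta}.$$

Taking the supremum over $(p,b)$ and then expectations gives $V_t(e)-V_t(0)\le\mu_{t+1}e/(\tau\eta)$. Divide by $e$ and let $e\downarrow0$. ∎

### C. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Fix a price $\lambda$ and $0<h\le E/k$. Let $(p,b)$ be feasible at SoC $kh$ and lead to $e'$. Put $r=\min\{p,h\}$.

From SoC $0$, the action $(p-r,b)$ respects the power limits and leads to

$$e''=e'-k(h-r)\le e'\le E .$$

If $r=h$ then $e''=e'$, and if $r=p$ then $e''=\tau\eta b$. In both cases $e''\ge0$, so the action is feasible. By (3), its objective falls short of the original one by

$$
\begin{aligned}
(\lambda-c)r+V_{t+1}(e')-V_{t+1}(e'')&\le(\lambda-c)r+(z_{t+1}-c)(h-r)\\
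&\le h\big(\max\{\lambda,z_{t+1}\}-c\big).
\end{aligned}
$$

Taking the supremum over $(p,b)$ and then expectations gives

$$\frac{V_t(kh)-V_t(0)}{h}\le\mathbb E\max\{\hat\lambda_{t+1},z_{t+1}\}-c .$$

As $h\downarrow0$, the left side tends to $k\,v_t(0)=z_t-c$. ∎

**Proof of Theorem 2.** By (3), it suffices to bound $z_t$ by the bracket in (5). If $B\ge\overline\lambda$, Lemma 2 and backward induction give $z_t\le B$, as required.

Otherwise, for $t\le s\le T$ put

$$B_s=(1-\Pi_s)\overline\lambda+\Pi_sB\in[\underline\lambda,\overline\lambda].$$

We show by backward induction that $z_s\le B_s$. This holds at $s=T$ because $B_T=B$. Suppose it holds at some $s>t$. The convex function $\lambda\mapsto\max\{\lambda,B_s\}$ equals $B_s$ at the floor and $\overline\lambda$ at the cap, and between them it lies below its chord. Lemma 2 therefore gives

$$z_{s-1}\le\mathbb E\max\{\hat\lambda_s,B_s\}\le\alpha_s\overline\lambda+\beta_sB_s=B_{s-1}.$$

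Thus $z_t\le B_t$, which proves (5).

Finally, if $\underline\lambda\le z_T\le\overline\lambda$, then $B=z_T=c+\tau v_T(0)/\eta$, and the bracket in (5) equals

$$c+(\overline\lambda-c)(1-\Pi_t)+\Pi_t\,\frac{\tau v_T(0)}{\eta}.$$

Since $\alpha_i=1-\beta_i$, the sum in (6) telescopes to $1-\Pi_t$. This proves (6). ∎
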